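# Exponential Lower Bound for Degree-Preserving Poset Representations of Directed Vertex Connectivity Augmentation

Claude

*Autonomous unpublished manuscript*

Abstract. Végh and Benczúr [2008] solve directed vertex connectivity augmentation by covering a weighted poset of exponential size with intervals. They suggest looking for poset representations of polynomial size, and they ask how interval covering compares with Dilworth's problem, bipartite matching and maximum flow. We answer both questions for gadget reductions that preserve feasibility under bounds on the out-degrees of the new edges.

Such a reduction may use any number of explicitly listed interval covering instances, joined by a flow network of any size. We construct $n$-vertex digraphs for which one of these instances must have size $2^{\Omega(n)}$. This is tight up to the constant in the exponent. In contrast, every covering instance with 0–1 demands can be replaced by an ordinary flow network of polynomial size. The proof rests on a bilinear formula for the intersection of two tight cuts of a covering instance, which turns the size of the instance into an upper bound on the rank of a matrix.

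Categories and Subject Descriptors: G.2.1 [**Discrete Mathematics**]: Combinatorics; G.2.2 [**Discrete Mathematics**]: Graph Theory—*Network problems*

General Terms: Theory

Additional Key Words and Phrases: Vertex connectivity augmentation, interval cover, network flow, lower bound

## 1. *Introduction*

In directed vertex connectivity augmentation, a digraph has to be made $k$-connected with as few new edges as possible. Frank and Jordán [1995] derived a min-max formula for this problem from their theorem on covering supermodular functions over pairs of sets. Végh and Benczúr [2008] recast the theorem as one on covering a weighted poset by intervals. They gave a combinatorial algorithm for it, extending that of Benczúr [2003] for 0–1 weights.

The poset of an $n$-vertex digraph may have exponentially many elements, so the algorithm reaches it through flow computations. In their conclusion, Végh and Benczúr propose polynomial size poset representations as a way to save some of this work. They also ask for the order of difficulty among interval covering, Dilworth's chain cover problem, bipartite matching and maximum flow.

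To make these questions precise, one has to say what a substitute for the poset should preserve. The optimum value alone is too little, since a one-element poset can have any value. The algorithm itself points to a natural requirement. Its Procedure REDUCE only re-pairs and discards endpoints of intervals, so it respects every degree bound that the initial cover satisfies. We therefore require that the substitute be feasible under exactly the same out-degree bounds as the augmentation problem. Beyond this we allow much freedom. A *representation* may consist of many covering instances, with arbitrary integer demands, whose endpoints are joined by a capacitated flow network. It need not be efficiently computable.

In this article, we construct $n$-vertex digraphs for which every representation contains a single covering instance of size $2^{\Omega(n)}$. Neither the flow network nor the other instances are counted. The original instance has size at most $3^n+2n$, so in the worst case only the constant in the exponent can be improved. The same lower bound holds for $S$–$T$ edge connectivity augmentation. These are unconditional bounds on representations in the above sense. They do not bound running times, or the size of data structures that describe the original poset implicitly.

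We also place the 0–1 valued problem. Dilworth's problem and bipartite matching have standard flow models, and we show that every covering instance with 0–1 demands has one as well. Demands of at most three already admit no flow model in general. Thus, for degree-preserving reductions, the step from the 0–1 algorithm to the general one is the step that leaves network flows.

Limits on flow models have been studied in several settings. Matroids given by flows are base orderable, which excludes the cycle matroid of $K_4$ [Brualdi 1971]. Živný et al. [2009] found submodular functions of four variables that cannot be expressed by minimum cuts. Fiorini and Pashkovich [2015] proved exponential bounds for extended formulations by uncapacitated flows, and Husić et al. [2022] constructed valuated matroids that cannot be obtained from matroids through weighted networks. None of these results gives a size bound for our model, in which every augmentation problem has a representation. Extension complexity does not give one either. The structure behind our examples is the spanning tree polytope, which has an extended formulation of polynomial size [Martin 1991].

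Our proof has two steps. First we show that the spanning tree constraints cannot be shared out among the parts of a representation: one covering instance carries a scaled copy of all the constraints that we need. Then we show that, in an instance with $\ell$ pairs of positive demand, the value of the intersection of two simultaneously tight cuts is an inner product of dimension $O(\ell^2)$. This second step is our main tool. It lets us apply the rank method of communication complexity [Mehlhorn and Schmidt 1982]. A low-density parity-check code provides a sparse graph for which the rank is exponential.

Section 2 defines representations, states the results and develops their cut conditions. Section 3 proves the lower bound for spanning trees, and Section 4 transfers it to the augmentation problems. Section 5 treats 0–1 demands.

## 2. *Networks of Frank–Jordán Covering Problems*

Let $S$ and $T$ be disjoint finite sets. A *pair* $u=(u^-,u^+)$ has a nonempty *tail* $u^-\subseteq S$ and a nonempty *head* $u^+\subseteq T$. An edge $st$ *covers* $u$ if $s\in u^-$ and $t\in u^+$. Two pairs are *dependent* if their tails meet and their heads meet, and *independent* otherwise. A family is independent if its members are pairwise independent. For dependent $u$ and $v$, put
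$$u\wedge v=(u^-\cap v^-,\,u^+\cup v^+),\qquad u\vee v=(u^-\cup v^-,\,u^+\cap v^+).$$
We write $u\le v$ if $u^-\subseteq v^-$ and $u^+\supseteq v^+$. Two pairs *cross* if they are dependent and incomparable.

Let $p$ be a nonnegative integer function on the pairs. We call $u$ *positive* if $p(u)>0$. The function is *crossing supermodular* if
$$p(u)+p(v)\le p(u\wedge v)+p(u\vee v)$$
for all dependent positive $u$ and $v$. A multiset of edges *covers* $p$ if each pair $u$ is covered by at least $p(u)$ of them. We write $p(\mathcal F)$ for the sum of $p$ over a family $\mathcal F$, and $y(Z)$ for the sum of a vector $y$ over a set $Z$.

THEOREM 2.1. [Frank and Jordán 1995]. *If $p$ is crossing supermodular, then the smallest multiset of edges from $S$ to $T$ that covers $p$ has size $\max\{p(\mathcal F):\mathcal F\text{ independent}\}$.*

*Definition* 2.2. A *block* $(S,T,E,p)$ consists of a crossing supermodular function $p$ and a set $E\subseteq S\times T$ of allowed edges. We require that $E$ touch every node of $S\cup T$ and contain $u^-\times u^+$ for every positive $u$. A *cover* of the block is a multiset of edges of $E$ that covers $p$. The *size* of the block is $|S|+|T|$ plus the number of positive pairs.

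Every interval covering instance of Végh and Benczúr [2008, Section 2] is a block, by the translation given there. The sets $S$ and $T$ consist of copies of the minimal and the maximal elements of the poset $\mathcal P$, and $E$ is the set of intervals. An element becomes the pair formed by the minimal elements below it and the maximal elements above it. This block has size at most $3|\mathcal P|$. It may be much smaller, since pairs of demand zero are not counted.

We connect blocks in the manner of polymatroidal flow networks [Lawler and Martel 1982].

*Definition* 2.3. A *covering network* has a finite node set $U$, a set $R\subseteq U$ of *terminals*, and finitely many *components*. A component is either a block with $S\cup T\subseteq U$, or an *arc* with integer bounds $l\le c$, where $c=\infty$ is allowed. Components may share nodes.

A *solution* assigns to each arc an integer flow within its bounds, and to each block a cover, every edge of which carries one unit of flow. Flow must be conserved outside $R$. The net outflow at a terminal is its *supply*.

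Let $G=(V,F)$ be a digraph and $k<|V|$. An *augmenting set* is a set of new edges that makes $G$ $k$-connected. A covering network with $V\subseteq R$ *represents* $(G,k)$ if the following are equivalent for every $\beta\in\mathbb Z^V$.

(1) Some augmenting set has out-degree at most $\beta(v)$ at every $v\in V$.

(2) Some solution has supply at most $\beta(v)$ at every $v\in V$.

Representations of $S$–$T$ edge connectivity augmentation problems are defined in the same way.

The formulation of Frank and Jordán is a representation with one block. Here $S=V$, the set $T$ is a copy of $V$, all edges are allowed, and all nodes are terminals. If $u^-$ and $u^+$ correspond to disjoint vertex sets with no edge of $G$ from the first to the second, then $p(u)=\max\{0,k-|V|+|u^-|+|u^+|\}$. Otherwise $p(u)=0$. For $|V|=n$, this block has size at most $3^n+2n$.

Our main result is the following.

THEOREM 2.4. *There is an $\varepsilon>0$ such that, for every sufficiently large $n$, there are an $n$-vertex digraph $G$ and a target $k$ with the following property. Every covering network that represents $(G,k)$ contains a block of size at least $2^{\varepsilon n}$. The same holds for $S$–$T$ edge connectivity augmentation in digraphs with parallel edges, already for $|T|=1$.*

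In particular, if the blocks are given by posets, then one of the posets has at least $2^{\varepsilon n}/3$ elements. The second result concerns small demands.

THEOREM 2.5. (a) *In any covering network, a block with $p\le1$ can be replaced by arcs and $O((|S|+|T|)^3)$ new nodes without changing the set of supply vectors. Hence, if $G$ is $(k-1)$-connected, then $(G,k)$ has a representation with $O(n^3)$ nodes and no block.*

(b) *There is a 4-connected digraph $G$ on 16 vertices such that $(G,7)$ has no representation in which all blocks satisfy $p\le1$.*

In the rest of this section, we describe the supply vectors of a network by cut conditions. For a supermodular function $f:2^U\to\mathbb Z\cup\{-\infty\}$ with $f(\emptyset)=f(U)=0$, let
$$B(f)=\{y\in\mathbb Z^U:\ y(U)=0,\ y(Z)\ge f(Z)\text{ for all }Z\subseteq U\}.$$

THEOREM 2.6. [Murota 2003, Chapter 4]. *For such functions $f$ and $f'$, we have $f(Z)=\inf\{y(Z):y\in B(f)\}$ for every $Z$, and $B(f+f')=B(f)+B(f')$.*

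Consider a block. A set $Z\subseteq S\cup T$ is *closed* if no edge of $E$ enters it. Intersections and unions of closed sets are closed. For closed $Z$, let $b(Z)$ be the maximum of $p(\mathcal F)$ over the independent families of positive pairs whose tails lie in $Z$ and whose heads avoid $Z$. We fix one family $\mathcal F_Z$ that attains this maximum. For all other $Z$, let $b(Z)=-\infty$.

The *boundary* $\partial J$ of an edge multiset $J$ is its vector of out-degrees minus in-degrees. Frank and Jordán [1995] showed that the out-degree vectors of covers are the integer points of a contra-polymatroid. The next two lemmas give the version with heads and tails together.

LEMMA 2.7. *The function $b$ is supermodular.*

PROOF. Let $Z$ and $Z'$ be closed, and let $\pi$ be the sum of their characteristic vectors. Consider the multisets of pairs in which no edge of $S\times T$ covers more members than it does in $\mathcal F_Z+\mathcal F_{Z'}$. There are finitely many. Choose one with the largest total demand and, subject to this, the largest sum of $(|u^-|-|u^+|)^2$. No two positive members cross, since replacing them by their meet and join would contradict the choice. Delete the members of demand zero.

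Since $Z$ and $Z'$ are closed, an edge $st\in E$ covers at most $\pi(s)-\pi(t)$ members. List the members in an order that extends $\le$, and call a member *first* if it is independent of all earlier ones. Suppose that $u$ precedes $v$ and that they are dependent. Then $u\le v$, so the edges of $u^-\times v^+$ cover both. Hence $\pi=2$ on $u^-$ and $\pi=0$ on $v^+$. Moreover $u$ is first, because a chain of three members would be covered by one edge.

Let $\mathcal A$ consist of the first members that have $\pi=2$ on their tail, and let $\mathcal B$ consist of the rest. By the previous paragraph, both families are independent. The members of $\mathcal A$ have their tails in $Z\cap Z'$ and their heads outside it. A member of $\mathcal B$ either is not first or has a tail node with $\pi\le1$. In both cases $\pi=0$ on its head, and $\pi\ge1$ on its tail. Therefore
$$b(Z)+b(Z')\le p(\mathcal A)+p(\mathcal B)\le b(Z\cap Z')+b(Z\cup Z').\qquad\square$$

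LEMMA 2.8. *The boundaries of the covers of a block are exactly the vectors in $B(b)$.*

PROOF. If $J$ is a cover and $Z$ is closed, then $\partial J(Z)$ is the number of edges of $J$ leaving $Z$. This is at least $b(Z)$.

Conversely, let $y\in B(b)$. The closed sets $\{s\}$ and $(S\cup T)-t$ show that $y\ge0$ on $S$ and $y\le0$ on $T$. The *row* of $s\in S$ is the pair $(\{s\},\{t:st\in E\})$. The *column* of $t\in T$ is the pair $(\{s:st\in E\},\{t\})$. Raise the demand of each row to $y(s)$ and of each column to $-y(t)$, wherever these values are larger. Call the result $p'$. A row or column crosses no pair $u$ with $u^-\times u^+\subseteq E$, so $p'$ is crossing supermodular.

Take an independent family of $p'$-positive pairs. Classify each member as a row of demand $y(s)$, a column of demand $-y(t)$, or a pair of unchanged demand. Let $S_0$ and $T_0$ index the first two classes. By independence, no edge of $E$ goes from $S_0$ to $T_0$, and the members of the third class avoid $S_0\cup T_0$. Thus $Z=(S-S_0)\cup T_0$ is closed, and the total demand of the family is at most
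$$y(S_0)-y(T_0)+b(Z)\le y(S_0)-y(T_0)+y(Z)=y(S).$$

By Theorem 2.1, some multiset $J$ of at most $y(S)=-y(T)$ edges covers $p'$. The rows are independent and need at least $y(S)$ edges in total, and the same is true of the columns. Hence all edges of $J$ belong to $E$, and $\partial J=y$. □

We now attach a supermodular function $\kappa_j$ on $2^U$ to each component $j$ of a network. For a block, let $\kappa_j(Z)=b(Z\cap(S\cup T))$. For an arc, let $\kappa_j(Z)$ be $l$ if the arc leaves $Z$, $-c$ if it enters $Z$, and $0$ otherwise. In both cases, $B(\kappa_j)$ is the set of net outflow vectors that the component can produce. Put $\kappa=\sum_j\kappa_j$. We call $Z\cap R$ the *trace* of $Z$.

COROLLARY 2.9. *Suppose that the network has a solution. For every $X\subseteq R$, the infimum of $x(X)$ over all supply vectors $x$ is*
$$q(X)=\max\{\kappa(Z):Z\text{ has trace }X\}.$$

PROOF. The function $q$ is supermodular, and the existence of a solution gives $q(\emptyset)=q(R)=0$. By the second part of Theorem 2.6, a vector $x$ is a supply vector if and only if its extension by zeros lies in $B(\kappa)$. This is equivalent to $x\in B(q)$. Now apply the first part. □

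Finally, we need the set pair form of Lemmas 2.5 and 2.7 of Végh and Benczúr [2008]. Given a cover $J$, let $d(u)$ be the number of its edges that cover $u$. Call $u$ *tight* if $d(u)=p(u)$.

LEMMA 2.10. *Let $u$ and $v$ be dependent, positive and tight. Then $u\wedge v$ and $u\vee v$ are tight. Moreover, every edge of $J$ that covers $u$ has its tail in $v^-$ or its head in $v^+$.*

PROOF. We have
$$p(u)+p(v)=d(u)+d(v)\ge d(u\wedge v)+d(u\vee v)\ge p(u\wedge v)+p(u\vee v)\ge p(u)+p(v),$$
where the first inequality holds edge by edge. An edge from $u^--v^-$ to $u^+-v^+$ would make it strict. □

## 3. *The Lower Bound*

Let $\Gamma$ be a simple 2-connected undirected graph on $h\ge3$ vertices. Its *cone* $\Delta$ has one more vertex, joined to every vertex of $\Gamma$ by an edge called a *spoke*. Let $A$ be the edge set of $\Delta$, and let $r(X)$ be the size of a largest forest in $X\subseteq A$. For $W\subseteq V(\Gamma)$, let $A[W]$ be the set of edges with both ends in $W$. We call a nonempty set $W$ *connected* if it induces a connected subgraph.

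A covering network with $A\subseteq R$ is a *tree network* for $\Gamma$ if it has the following two properties.

(T1) Every supply vector satisfies $x(X)\ge|X|-r(X)$ for all $X\subseteq A$.

(T2) For every spanning tree $\tau$ of $\Delta$, some solution has supply $0$ on $\tau$ and $1$ on $A-\tau$.

In Section 4, we give augmentation problems all of whose representations are tree networks. Here we prove the following.

THEOREM 3.1. *For every sufficiently large $m$ divisible by six, there is a 2-connected graph $\Gamma$ with $2m$ vertices and $O(m)$ edges such that every tree network for $\Gamma$ contains a block of size at least $2^{m/4-1}$.*

3.1. THE LOCALIZATION STEP. Fix a tree network. By (T1), (T2) and Corollary 2.9, we have $q(X)=|X|-r(X)$ for all $X\subseteq A$. From now on we consider only node sets whose trace lies in $A$.

Fix a solution given by (T2) for the tree formed by the spokes. Let $y_j$ be the net outflow vector of component $j$ in this solution. Define the *slacks*
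$$\sigma_j(Z)=y_j(Z)-\kappa_j(Z),\qquad \sigma=\sum_j\sigma_j.$$
Each $\sigma_j$ is submodular, takes values in $[0,\infty]$, and depends only on the nodes of component $j$. For every $X\subseteq A$,
$$\min\{\sigma(Z):Z\text{ has trace }X\}=r(X)-(\text{number of spokes in }X).\tag{1}$$

For connected $W$ and $X=A[W]$, this minimum is $|W|-1$. We show that it is divided among the components in proportions that do not depend on $W$. Like the argument of Husić et al. [2022], the proof uses largest tight sets to control the hidden nodes.

LEMMA 3.2. *There are numbers $\lambda_j\ge0$ with sum $1$, and node sets $Y_W$ for all $W\subseteq V(\Gamma)$, such that*

(i) *$Y_W$ has trace $A[W]$, and $Y_W\cap Y_{W'}=Y_{W\cap W'}$;*

(ii) *$\sigma_j(Y_W)=\lambda_j\max\{|W|-1,0\}$ whenever $W$ is empty or connected;*

(iii) *$\lambda_j=0$ if component $j$ is an arc.*

PROOF. Call $Z$ *null* if $\sigma(Z)=0$. Every $\sigma_j$ vanishes on null sets. By submodularity, intersections and unions of null sets are null. Let $N_W$ be the largest null set whose trace contains no spokes other than those to $W$. Then $N_W\cap N_{W'}=N_{W\cap W'}$.

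By (1), the trace of a null set is spanned by its own spokes. Also by (1), some null set has as its trace $A[W]$ together with the spokes to $W$. This is therefore the trace of $N_W$.

Choose a set $Y$ whose trace is the edge set of $\Gamma$ and for which $\sigma(Y)=h-1$. Put
$$Y_W=Y\cap N_W,\qquad \rho_j(W)=\sigma_j(Y)-\sigma_j(Y\cup N_W).$$
Property (i) is immediate. For every set $Z$ and every null set $N$,
$$\sigma_j(Z\cap N)+\sigma_j(Z\cup N)\le\sigma_j(Z).\tag{2}$$
Thus $0\le\sigma_j(Y_W)\le\rho_j(W)<\infty$, and $\rho_j$ is monotone increasing. It is also supermodular, because submodularity and (2) give
$$\begin{aligned}\sigma_j(Y\cup N_W)+\sigma_j(Y\cup N_{W'})&\ge\sigma_j(Y\cup N_{W\cap W'})+\sigma_j(Y\cup N_W\cup N_{W'})\\&\ge\sigma_j(Y\cup N_{W\cap W'})+\sigma_j(Y\cup N_{W\cup W'}).\end{aligned}$$

Let $W$ be connected. The trace of $Y\cup N_W$ has rank $h$ and contains $|W|$ spokes. So (1) gives $\sigma(Y\cup N_W)\ge h-|W|$, that is, $\sum_j\rho_j(W)\le|W|-1$. On the other hand, (1) gives $\sigma(Y_W)\ge|W|-1$. It follows that
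$$\sigma_j(Y_W)=\rho_j(W)\ \text{ for all }j,\qquad \sum_j\rho_j(W)=|W|-1.\tag{3}$$
In particular, $\rho_j$ vanishes on singletons. By monotonicity, $\rho_j(\emptyset)=\sigma_j(Y_\emptyset)=0$.

We view an edge of $\Gamma$ as a set of two vertices. Let $\tau$ be a spanning tree of the subgraph induced by $W$. Removing leaves one at a time and using supermodularity, we get
$$\sum_{e\in\tau}\rho_j(e)\le\rho_j(W).\tag{4}$$
By (3), both sides sum to $|W|-1$ over all $j$. Hence (4) is an equality for every $j$.

Taking $W=V(\Gamma)$, we see that all spanning trees of $\Gamma$ have the same $\rho_j$-weight. Any two edges $e$ and $f$ of $\Gamma$ lie on a common cycle, so there are spanning trees of the form $\tau$ and $\tau-e+f$. Thus $\rho_j$ has the same value $\lambda_j$ on all edges. Now (3) and equality in (4) give $\sum_j\lambda_j=1$ and (ii).

For (iii), let $w$ be a vertex of $\Gamma$. The set $Y_{\{w\}}$ is null and has empty trace, so it lies in $N_\emptyset$ and equals $Y_\emptyset$. By (i), the sets $Y_e-Y_\emptyset$ are therefore pairwise disjoint as $e$ runs over the edges of $\Gamma$. If $\lambda_j>0$, then $\sigma_j(Y_e)\ne\sigma_j(Y_\emptyset)$, so component $j$ has a node in each of them. There are at least three such sets, while an arc has only two ends. □

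3.2. THE COUNTING STEP. In this subsection we work inside an arbitrary block. A cover $J$ is *tight* at a closed set $Z$ if $\partial J(Z)=b(Z)$. In that case all members of $\mathcal F_Z$ are tight, and every edge of $J$ that leaves $Z$ covers exactly one of them.

THEOREM 3.3. *Consider a block with $\ell$ positive pairs. One can assign vectors $\varphi(Z),\psi(Z)\in\mathbb Z^{2\ell^2+2\ell}$ to the closed sets so that*
$$b(Z\cap Z')=\varphi(Z)\cdot\psi(Z')$$
*whenever some cover is tight at both $Z$ and $Z'$.*

The usual way to find $b(Z\cap Z')$ is to uncross $\mathcal F_Z$ with $\mathcal F_{Z'}$. A resulting pair may depend on many members of both families, so this gives no short formula. Instead we count the edges of the tight cover that leave $Z\cap Z'$. The cover depends on both sets, and so each term of the count must be described without reference to it.

Let $Z$ be closed, and let $u$ be any positive pair. An edge $st\in u^-\times u^+$ is *admissible* for $(u,Z)$ if the following hold.

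(A1) For every $v\in\mathcal F_Z$ dependent with $u$, we have $s\in v^-$ or $t\in v^+$.

(A2) If $st$ leaves $Z$, then it covers a member of $\mathcal F_Z$.

A member of $\mathcal F_Z$ is a *$Z$-partner* of $u$ if it is covered by an admissible edge. Partners of $u$ are dependent with $u$.

LEMMA 3.4. *For every closed $Z$ and positive $u$, at least one of the following holds.*

(L) *All admissible edges have their tails in $Z$, and the partners have pairwise disjoint heads.*

(H) *All admissible edges have their heads outside $Z$, and the partners have pairwise disjoint tails.*

PROOF. We assume that (H) fails and prove (L).

*Case* 1. Some admissible edge $st$ has $t\in Z$. Since $u^-\times\{t\}\subseteq E$ and $Z$ is closed, we have $u^-\subseteq Z$. No member of $\mathcal F_Z$ has $t$ in its head. So by (A1), all partners have $s$ in their tails. As they are independent, their heads are pairwise disjoint.

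*Case* 2. Two partners $v_1\ne v_2$ have intersecting tails, and hence disjoint heads. The head of any admissible edge misses $v_1^+$ or $v_2^+$. By (A1), its tail then lies in $v_1^-\cup v_2^-\subseteq Z$.

Let $s_it_i$ be an admissible edge that covers $v_i$. By (A1), both $s_1$ and $s_2$ lie in $v_1^-\cap v_2^-$. Let $v$ be any further partner. It is covered by an admissible edge, so $v^-$ meets $v_i^-$ for some $i\in\{1,2\}$. Independence gives $t_i\notin v^+$, and (A1) gives $s_i\in v^-$. Hence $v^-$ meets $v_1^-$, and the same reasoning gives $s_1\in v^-$. All partners thus have $s_1$ in their tails, so their heads are pairwise disjoint. □

We call $u$ *$Z$-low* if (L) holds, and *$Z$-high* otherwise.

COROLLARY 3.5. *Let $st$ be admissible for $(u,Z)$, and let $v$ be a $Z$-partner of $u$. If $u$ is $Z$-low and $t\in v^+$, or if $u$ is $Z$-high and $s\in v^-$, then $st$ covers $v$.*

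PROOF. In both cases $st$ leaves $Z$, so by (A2) it covers some partner. The disjointness in (L) or (H) shows that this partner is $v$. □

PROOF OF THEOREM 3.3. Let $J$ be tight at $Z$ and $Z'$. Since $\partial J$ is modular and $b$ is supermodular, $J$ is also tight at $Z\cap Z'$. Thus $b(Z\cap Z')$ is the number of edges of $J$ leaving $Z\cap Z'$.

Below, $u$ ranges over $\mathcal F_Z$ and is called low or high with respect to $Z'$. Likewise, $v$ ranges over $\mathcal F_{Z'}$ and is called low or high with respect to $Z$. By Lemma 2.10 and tightness, every edge of $J$ that covers $u$ is admissible for $(u,Z')$. Every edge of $J$ that covers $v$ is admissible for $(v,Z)$.

We claim that an edge of $J$ leaves $Z\cap Z'$ if and only if it covers a low member of one family or a high member of each family. An edge that covers a low member has its tail in both sets and its head outside one of them. An edge that covers a member of each family leaves both sets. For the converse, suppose that an edge leaves $Z\cap Z'$. By symmetry it leaves $Z$, so it covers some $u$. If $u$ is high, then the head of the edge is outside $Z'$. The edge then leaves $Z'$ and covers some $v$, which is either low or high. This proves the claim.

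Let $d(u,v)$ be the number of edges of $J$ that cover both $u$ and $v$. By the claim,
$$b(Z\cap Z')=\sum_{u\text{ low}}p(u)+\sum_{v\text{ low}}p(v)-\sum_{u,v\text{ low}}d(u,v)+\sum_{u,v\text{ high}}d(u,v).$$

Call $u$ and $v$ *linked* if $v$ is a $Z'$-partner of $u$ and $u$ is a $Z$-partner of $v$. If they are not linked, then $d(u,v)=0$. Suppose that they are linked. Then they are dependent, and $u\wedge v$ and $u\vee v$ are tight by Lemma 2.10. An edge that covers both $u$ and $v$ covers their meet and their join.

Conversely, an edge of $J$ that covers $u\vee v$ covers one of $u,v$ and has its head in $u^+\cap v^+$. If both pairs are low, it covers both by Corollary 3.5, and so $d(u,v)=p(u\vee v)$. Symmetrically, $d(u,v)=p(u\wedge v)$ if both are high. We obtain
$$b(Z\cap Z')=\sum_{u\text{ low}}p(u)+\sum_{v\text{ low}}p(v)-\sum_{\substack{u,v\text{ low}\\ \text{linked}}}p(u\vee v)+\sum_{\substack{u,v\text{ high}\\ \text{linked}}}p(u\wedge v).\tag{5}$$

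The cover $J$ no longer appears. Now let the sums run over all positive pairs, and move the conditions into indicator factors. A term of the first sum becomes $p(u)\,[u\in\mathcal F_Z]\cdot[u\text{ is }Z'\text{-low}]$. For dependent $u$ and $v$, a term of the third sum becomes
$$p(u\vee v)\,[v\text{ is }Z\text{-low with }Z\text{-partner }u]\cdot[u\text{ is }Z'\text{-low with }Z'\text{-partner }v].$$
The other two sums have the same forms. Hence (5) has at most $2\ell+2\ell^2$ terms, each a function of $Z$ times a function of $Z'$. □

3.3. A SPARSE GRAPH OF LARGE RANK. The function $\max\{|W\cap W'|-1,0\}$ is bilinear except for a correction when $W\cap W'$ is empty. We want these corrections to form a large identity matrix, with all nonempty intersections connected. To achieve this with a linear number of edges, we use the following codes.

THEOREM 3.6. [Gallager 1963]. *There is a $\delta>0$ such that, for every sufficiently large $m$ divisible by six, some system of $m/2$ parity checks on six coordinates each defines a linear code $C\subseteq\mathbb F_2^m$ of minimum distance at least $\delta m$.*

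Such a code has at least $2^{m/2}$ words.

LEMMA 3.7. *There is a connected graph $\Lambda$ on $\{1,\dots,m\}$ with $O(m)$ edges in which the support of every nonzero word of $C$ is connected.*

PROOF. Start with a path through all coordinates, and join any two coordinates that occur in a common check. Then add $\lceil2m/\delta^2\rceil$ edges with independent uniformly random ends, ignoring loops and repetitions. Two given disjoint sets of size at least $\delta m$ receive no random edge between them with probability at most $e^{-2m}$. There are at most $3^m<e^{2m}$ choices of two such sets. So we may fix an outcome in which any two such sets are adjacent.

Consider the subgraph induced by the support of a nonzero codeword. Each check meets at most one of its connected components. Every component is therefore the support of a codeword, and has at least $\delta m$ vertices. Two components would be adjacent, so there is only one. □

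PROOF OF THEOREM 3.1. Let $\Gamma$ have vertex set $\{1,\dots,m\}\times\{0,1\}$, and join $(i,\alpha)$ to $(i',\alpha')$ whenever $ii'$ is an edge of $\Lambda$. After the deletion of any vertex, one of the two layers is intact, and every other vertex has a neighbor in it. Hence $\Gamma$ is 2-connected.

Take a tree network for $\Gamma$. By Lemma 3.2, it has a block $j=(S,T,E,p)$ with $\lambda_j>0$. Let this block have $\ell$ positive pairs and size $L$.

For $z,z'\in C$, put
$$W=W_z=\{(i,z_i):1\le i\le m\},\qquad W'=V(\Gamma)-W_{z'}.$$
Both sets induce copies of $\Lambda$. Their intersection induces a copy of the subgraph of $\Lambda$ on the support of $z+z'$. It is empty if $z=z'$, and connected otherwise.

Take a spanning tree on $W\cap W'$, if this set is nonempty. Extend it to a spanning tree on $W$ and to one on $W'$. The union of the two is a forest, which we extend to a spanning tree $\tau$ of $\Delta$.

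In the solution given by (T2) for $\tau$, the total supply on $A[W]$ is $q(A[W])$. This equals $\kappa(Y_W)$, because $Y_W$ attains the minimum in (1). Every component $i$ sends at least $\kappa_i(Y_W)$ out of $Y_W$, so equality holds for each of them. The same is true for $W'$. In particular, the cover of block $j$ in this solution is tight at both
$$Z=Y_W\cap(S\cup T)\qquad\text{and}\qquad Z'=Y_{W'}\cap(S\cup T).$$
Lemma 3.2 and Theorem 3.3 now give
$$\lambda_j\bigl(|W\cap W'|-1+[z=z']\bigr)=\sigma_j(Y_W\cap Y_{W'})=y_j(Z\cap Z')-\varphi(Z)\cdot\psi(Z').\tag{6}$$

Read (6) as an equation between real matrices with rows $z$ and columns $z'$. The sets $W$ and $Z$ depend only on the row, and $W'$ and $Z'$ only on the column. The matrix $|W\cap W'|-1$ has rank at most $2m+1$, and the matrix $y_j(Z\cap Z')$ has rank at most $|S|+|T|$. Since $\lambda_j>0$ and $[z=z']$ is the identity matrix,
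$$2^{m/2}\le|C|\le 2m+1+|S|+|T|+2\ell^2+2\ell\le 2m+1+2L^2.$$
For large $m$, this gives $L\ge2^{m/4-1}$. □

## 4. *Connectivity Augmentation*

Let $\Gamma$, $\Delta$ and $A$ be as in Section 3. For $X\subseteq A$, let $V(X)$ be the set of ends of the edges in $X$. To establish the inequalities of (T1) for a vector $x$, it is enough to show that
$$x(X)\ge|X|-|V(X)|+1\qquad\text{for all nonempty }X\subseteq A.\tag{7}$$
Indeed, summing (7) over the connected components of an edge set gives (T1).

We define a digraph $G$ on the disjoint union of $A$, a copy $A'=\{e':e\in A\}$, the set $V(\Delta)$, and an arbitrary padding set $D$. Start from the complete digraph. For each $e\in A$, delete the edges from $e$ to $A'$, and the edges from $e$ to the vertices of $\Delta$ other than its two ends. The target is $k=|A|+|D|+1$.

LEMMA 4.1. *Every representation of $(G,k)$ is a tree network for $\Gamma$.*

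PROOF. A digraph on $n>k$ vertices is $k$-connected if and only if every nonempty vertex set $X$ has at least $\min\{k,n-|X|\}$ out-neighbors outside $X$. In $G$ this holds whenever $X\not\subseteq A$, since a vertex outside $A$ has an edge to every other vertex.

Let $\emptyset\ne X\subseteq A$. Then $n-|X|\ge k$, and the out-neighbors of $X$ form the set $(A-X)\cup V(X)\cup D$. Their number is
$$k-\bigl(|X|-|V(X)|+1\bigr).\tag{8}$$
A new edge with its tail in $X$ adds at most one out-neighbor. Hence the out-degrees of every augmenting set satisfy (7). Given a supply vector $x$ of a representation, apply Definition 2.3 with $\beta$ equal to $x$ on the vertices of $G$. This shows that $x$ dominates such an out-degree vector, and (T1) follows.

Now let $\tau$ be a spanning tree of $\Delta$, and add the edge $ee'$ for every $e\in A-\tau$. The set $X$ gains $|X-\tau|$ out-neighbors, so it has $k-1+|V(X)|-|X\cap\tau|\ge k$ of them. The new edges therefore form an augmenting set. So the representation has a solution with supply at most $0$ on $\tau$ and at most $1$ on $A-\tau$. By (T1) for $X=A$, all these bounds are attained. This proves (T2). □

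PROOF OF THEOREM 2.4. Take $\Gamma$ from Theorem 3.1. Without padding, $G$ has at most $Km$ vertices for an absolute constant $K$. Given $n$, let $m$ be the largest multiple of six with $Km\le n$, and choose $D$ so that $G$ has $n$ vertices. By Lemma 4.1, every representation contains a block of size at least $2^{m/4-1}=2^{\Omega(n)}$.

For edge connectivity, use the vertices $A\cup V(\Delta)\cup\{w,t\}$, padded with isolated vertices, and let $k=|A|+1$. Each $e\in A$ has $k$ parallel edges to $w$ and to each of its two ends. There is one edge from $w$ to each $e\in A$, and one edge from each vertex of $\Delta$ to $t$. The source set is $A$ and the only sink is $t$. Thus new edges go from $A$ to $t$, and each vertex of $A$ needs $k$ edge-disjoint paths to $t$.

Consider a vertex set that avoids $t$ and meets $A$ in $X\ne\emptyset$. If fewer than $k$ edges leave it, then it contains $w$ and $V(X)$. In that case at least $|A|-|X|+|V(X)|$ edges leave it, and the set $X\cup V(X)\cup\{w\}$ attains this number. By Menger's theorem, a nonnegative integer vector on $A$ is the out-degree vector of an augmenting multiset exactly if it satisfies (7). Properties (T1) and (T2) follow as in Lemma 4.1, and Theorem 3.1 applies again. □

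PROOF OF THEOREM 2.5(b). Let $\Gamma$ be a triangle and $D=\emptyset$. Then $\Delta=K_4$, the digraph $G$ has 16 vertices, and $k=7$. By (8), $G$ is 4-connected. By Lemmas 4.1 and 3.2, no representation of $(G,7)$ consists of arcs alone. The claim now follows from part (a), which is proved in the next section. □

## 5. *The 0–1 Valued Case*

If $p\le1$, then the positive pairs form a *crossing family*: they are closed under the meet and join of dependent members. We reduce such a family to a *cross-free* one, in which no two members cross. The scheme is due to Frank [1999] for path systems. It was used by Frank and Végh [2008] for increasing connectivity by one, and by Soto and Telha [2011] for families of rectangles. We need a form that applies to every crossing family and preserves all degrees.

LEMMA 5.1. *Let $\mathcal F$ be the family of positive pairs of a block with $p\le1$. There is a cross-free subfamily $\mathcal K\subseteq\mathcal F$ such that every cover of $\mathcal K$ by edges of $E$ has the same boundary as some cover of $\mathcal F$ by edges of $E$.*

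PROOF. We use induction on $|\mathcal F|$. Call $u\in\mathcal F$ *essential* if no other member $v$ has $v^-\subseteq u^-$ and $v^+\subseteq u^+$. A cover of the essential members covers $\mathcal F$. If they are cross-free, we take them as $\mathcal K$.

Otherwise, choose an essential $u$ that is crossed by some member. Let $\mathcal F'$ consist of the members that do not cross $u$. We check that $\mathcal F'$ is a crossing family. Let $v,w\in\mathcal F'$ be dependent. If one of them is below $u$, or has its tail disjoint from $u^-$, then the same holds for $v\wedge w$. Otherwise, each of them is above $u$ or has its head disjoint from $u^+$. Their heads meet, so both satisfy the same alternative, and then so does $v\wedge w$. The join is symmetric.

By induction, it suffices to turn a cover $J$ of $\mathcal F'$ into a cover of $\mathcal F$ with the same boundary. Let $J_u$ consist of the edges of $J$ that cover $u$. Let $\mathcal G$ consist of the members of $\mathcal F$ not covered by $J-J_u$. This is a crossing family that contains $u$. Each $v\in\mathcal G$ is dependent with $u$, since otherwise it would lie in $\mathcal F'$ and be covered by $J-J_u$.

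Define the *restriction* of $v\in\mathcal G$ as $\bar v=(v^-\cap u^-,\,v^+\cap u^+)$. The restrictions also form a crossing family. The pairs $v\wedge u$ and $v\vee u$ lie in $\mathcal G\cap\mathcal F'$, so $J_u$ covers them. Hence $\bar v^-$ contains the tail of an edge of $J_u$, and $\bar v^+$ contains the head of one. We need two further facts.

(i) *If two independent restrictions have intersecting heads, then the union of their heads is $u^+$. If they have intersecting tails, then the union of their tails is $u^-$.*

Suppose that $\bar v$ and $\bar w$ are independent with intersecting heads. If $v^-$ met $w^-$, then $v\wedge w$ would be a member of $\mathcal G$ independent of $u$. So $v^-\cap w^-=\emptyset$, and
$$\bigl(v\wedge(w\vee u)\bigr)\vee u=(u^-,\ \bar v^+\cup\bar w^+)$$
belongs to $\mathcal F$. It equals $u$, because $u$ is essential. The second statement is symmetric.

(ii) *An independent family of restrictions has pairwise disjoint tails or pairwise disjoint heads.*

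Suppose that two members $a$ and $a'$ have intersecting heads, and that some two members have intersecting tails. By (i), the latter two tails have union $u^-$. So some member $a''\ne a$ has a tail that meets $a^-$. By independence, $a^-$ is disjoint from $a'^-$, and $a^+$ is disjoint from $a''^+$. In particular $a''\ne a'$. By (i), we get $a'^-\subseteq a''^-$ and $a''^+\subseteq a'^+$. This contradicts the independence of $a'$ and $a''$.

Now consider the block on $u^-$ and $u^+$ in which all edges are allowed, the restrictions have demand one, and all other pairs have demand zero. We check that $\partial J_u$ satisfies its cut conditions. A closed set $Z$ either lies in $u^-$ or contains $u^-$, and the two cases are symmetric.

Let $Z\subseteq u^-$, and take an independent family of restrictions with tails in $Z$. If the tails are pairwise disjoint, then the family has at most $\partial J_u(Z)$ members, since each tail contains the tail of an edge of $J_u$. Otherwise, $Z=u^-$ by (i), and the heads are pairwise disjoint by (ii). The family then has at most $|J_u|=\partial J_u(Z)$ members.

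By Lemma 2.8, some multiset of edges in $u^-\times u^+\subseteq E$ has boundary $\partial J_u$ and covers all restrictions. It covers $\mathcal G$, so together with $J-J_u$ it covers $\mathcal F$. □

PROOF OF THEOREM 2.5(a). By Lemma 5.1, we may replace the positive pairs by $\mathcal K$. The members of $\mathcal K$ covered by one edge form a chain, so $|\mathcal K|\le|E|(|S|+|T|)$.

We use the standard flow model of chain covers. For each $u\in\mathcal K$, create two nodes $u_{\rm in}$ and $u_{\rm out}$, joined by an arc with lower bound one. Add the following arcs with lower bound zero:

- from $s$ to $u_{\rm in}$ for $s\in u^-$, and from $u_{\rm out}$ to $t$ for $t\in u^+$;
- from $u_{\rm out}$ to $v_{\rm in}$ for $u<v$;
- from $s$ to $t$ for $st\in E$.

All upper bounds are infinite. An integer flow in this acyclic network decomposes into paths from $S$ to $T$. The two ends of a path form an edge of $E$ that covers all pairs on the path. Conversely, each edge of a cover can be routed through the chain of members that it covers. The arcs therefore produce the same boundaries as the block.

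Finally, if $G$ is $(k-1)$-connected, then the block of Frank and Jordán described in Section 2 has $p\le1$. □

## 6. *Conclusion*

For reductions that preserve feasibility under out-degree bounds, directed vertex connectivity augmentation needs covering instances of size $2^{\Theta(n)}$ in the worst case, even with an unlimited flow network at hand. Under such reductions, 0–1 interval covering belongs with Dilworth's problem and bipartite matching among the flow problems, while weighted interval covering does not. A method that works on explicitly listed posets of polynomial size must therefore leave this model, for example by changing the posets as the cover changes.

Small demands leave two questions open. Demands of at most one have a flow model, and demands of at most three need not have one. We do not know what happens when all demands are at most two. Also, the digraphs of Theorem 2.4 have their connectivity raised by $\Theta(n)$. It remains to decide whether raising it by a constant always admits a representation of polynomial size.
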